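\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Low rank plus sparse separation of dense traffic in synthetic aperture radar data: an obstruction for convoys and conditions for exact recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust principal component analysis (RPCA) of noiseless synthetic aperture radar (SAR) data from scenes with many moving targets. Their echoes lie along tracks, whereas the theorem of Cand\`es, Li, Ma and Wright that motivates the method concerns outliers at uniformly random positions. Our main result is that this theorem does not extend to tracks. For each small $\ep>0$ and large $n$ we construct an $n\times n$ background of rank at most $n^{1-\gamma(\ep)}$ that meets their incoherence conditions with a polylogarithmic parameter. For no value of its weight does RPCA separate this background from any convoy of at least $n^\ep$ steady targets that share a prescribed velocity and stay in view for half of the aperture. The cause is the non-rigidity of Toeplitz matrices.

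We also prove exact separation for independent random tracks that cover a fixed small fraction of the data and may cross. For any fixed $\mu$-incoherent background of rank $r$, it suffices that the targets move at about $(\mu r)^2$ range cells per aperture, and the dependence on $r$ is sharp. About $\mu r$ cells suffice for Gaussian clutter with independent range cells and incoherent covariance, if the targets have uniformly random phases and Doppler shifts. Both speeds are given up to logarithmic factors.
\end{abstract}

\section{Introduction}

\subsection{Synthetic aperture radar and moving targets}
A SAR platform emits pulses along its flight path and records the echoes. The pulses are indexed by the slow time $s$, and each echo by the fast time $t$. After pulse compression, range compression and the baseband transformation of Leibovich, Papanicolaou and Tsogka \cite{LPT}, a point target contributes
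\begin{equation}\label{eq:echo}
\sigma\, e^{i\omega_o\Delta\tau(s)}f_B\big(t-\Delta\tau(s)\big).
\end{equation}
Here $\sigma$ is the reflectivity, $\omega_o$ the carrier frequency, $f_B$ the compressed pulse, and $\Delta\tau(s)$ the travel time relative to a reference point. Image formation treats every reflector as stationary, so the echoes of moving targets have to be extracted first. We ask how much traffic can be extracted, and how fast it must move.

\subsection{The data matrix of a scene with traffic}
Sampling $n$ pulses at $m$ fast times gives a matrix $\cD=\cL_o+\cS_o\in\mathbb C^{n\times m}$. The stationary background $\cL_o$ has rank $r$, with left and right singular vectors $U$ and $V$. The moving targets give $\cS_o=\sum_jS_j$, where $S_j$ is the echo of target $j$. Its support $\Gamma_j$ is called a \emph{track}.

Let $1\le N\le\min(n,m)$. We call $\cS_o$ \emph{traffic of speed $N$ and density $\rho$} if the $S_j$ are finitely many independent random matrices such that
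\begin{itemize}
\item[(T1)] each $\Gamma_j$ has at most $m/N$ entries in any row and at most $n/N$ in any column;
\item[(T2)] $\sum_j\mathbb P\{(a,b)\in\Gamma_j\}\le\rho$ for every entry $(a,b)$.
\end{itemize}
Suppose that $f_B$ has compact support and that the window is $N$ pulse widths long. Up to rounding, (T1) then holds for a target whose range changes monotonically at a rate of at least $N$ pulse widths per aperture. For $M$ targets with uniformly random initial ranges, (T2) holds with $\rho$ of order $M/N$. The targets may accelerate, cross one another and have any reflectivities.

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the operator, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. The entrywise product is $\circ$, and $\sgn z=z/|z|$ with $\sgn0=0$. We put $\ell=\log(n+m)$. \emph{With high probability} means with probability at least $1-(n+m)^{-p}$, for any $p$ fixed in advance. The constants $C,c>0$ may depend on $p$ and vary between occurrences.

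\subsection{Robust principal component analysis}
Borcea, Callaghan and Papanicolaou \cite{BCP} proposed to separate the data by solving
\begin{equation}\label{eq:rpca}
\min\ \|\cL\|_*+\eta\|\cS\|_1\qquad\text{subject to}\qquad\cL+\cS=\cD .
\end{equation}
In \cite{LPT} the weight $\eta$ is chosen from necessary conditions of the form
\begin{equation}\label{eq:window}
\eta_{\min}:=\frac{\|\cL_o\|_*}{\|\cL_o\|_1}\ \le\ \eta\ \le\ \frac{\|\cS_o\|_*}{\|\cS_o\|_1}=:\eta_{\max}.
\end{equation}
Using the Toeplitz structure produced by uniform motion, they find that $\eta_{\max}$ grows like $\sqrt N$ for one target. That weights in this range achieve separation is supported there by simulations.

\subsection{Earlier separation guarantees}
Recovery theorems for \eqref{eq:rpca} use the incoherence conditions
\begin{gather}
\|U\|_{2,\infty}^2\le\frac{\mu r}{n},\qquad\|V\|_{2,\infty}^2\le\frac{\mu r}{m},\label{eq:inc}\\
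\|UV^*\|_\infty^2\le\frac{\mu r}{nm}.\label{eq:joint}
\end{gather}
Cand\`es, Li, Ma and Wright \cite{CLMW} assume both. For real $n\times n$ matrices they prove exact recovery when $\mu r\le cn/\log^2n$ and a small constant fraction of the entries, chosen uniformly at random, is corrupted. The role of \eqref{eq:joint} is examined in \cite{Chen}.

Tracks are covered by the deterministic theory \cite{CSPW,HKZ,CJSC}, which allows a fraction $c/(\mu r)$ of each row and column to be corrupted. For $M$ targets this requires $N\gtrsim\mu rM$. Hsu, Kakade and Zhang \cite{HKZ} point out the factor $r$ between the two theories and ask how to narrow it. Subspace tracking \cite{NV} tolerates slowly moving objects, but still limits the outliers to a fraction $O(1/r)$ of each frame. These results do not say whether randomly placed tracks behave like randomly placed entries.

\subsection{Summary of main results}
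They do not. Theorem~\ref{thm:convoy} gives backgrounds that satisfy \eqref{eq:inc} and \eqref{eq:joint} with $\mu r$ polynomially below $n$, and that RPCA cannot separate from sufficiently many parallel tracks. One version holds even when the signs along the tracks are independent. The range \eqref{eq:window} can therefore be polynomially wide and contain no successful weight.

Theorems~\ref{thm:all} and~\ref{thm:gauss} give exact recovery up to a small constant density. Take $M\ge\ell$ targets, so that $\rho\asymp M/N$, and ignore logarithms. The sufficient speed drops from $\mu rM$ to $M+\mu r\sqrt M$ for any fixed background satisfying \eqref{eq:inc}. It drops to $M+\mu r$ for Gaussian clutter with independent range cells and targets with random phase and Doppler shift.

The obstruction comes from matrix rigidity, a notion from complexity theory. Following Alman and Williams \cite{AW}, Dvir and Liu \cite{DL} showed that every Toeplitz matrix is a very sparse matrix plus a matrix of rank $o(n)$. Related approximations with control of $L_p$ errors appear in \cite{Sinai,Malykhin}. Thus the structure that gives a moving target a high rank also gives a convoy a second, cheaper decomposition. We prove the form of non-rigidity that we need and claim no priority for it. Our contribution is to turn it into a failure of RPCA on an incoherent background.

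\section{Robust PCA for the separation of dense traffic}

\subsection{Backgrounds that cannot be separated from a convoy}
Let $n=m$, and consider targets one sample wide that all advance by one sample per pulse. Their common Doppler factor multiplies the rows by unimodular numbers. This affects neither \eqref{eq:rpca} nor incoherence, so we remove it.

A \emph{convoy of size $M$} is then a matrix $\cS_o$ whose support consists of $M$ full diagonals $\{b-a=d\}$ with $|d|\le n/2$. It is \emph{steady} if it is constant on each diagonal, as in \eqref{eq:echo}. It is \emph{fluctuating} if the signs of its nonzero entries are independent with mean zero.

\begin{theorem}\label{thm:convoy}
For each $0<\ep<1/2$ there is $\gamma>0$ such that, for all large $n$, there are a real matrix $\cL_1$ and a complex matrix $\cL_2$ with the following properties. Both have rank at most $n^{1-\gamma}$, all their nonzero singular values equal $1$, and both satisfy \eqref{eq:inc} and \eqref{eq:joint} with $\mu=C\ell^3$.
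\begin{itemize}
\item[(a)] Let $\cS_o$ be any steady convoy of size $M\ge n^\ep$. Then $(t\cL_1,\cS_o)$ is not a minimizer of \eqref{eq:rpca} for any $t,\eta>0$. If the nonzero entries of $\cS_o$ have modulus $1$ and $t$ is large enough, then for every $\eta$ every minimizer satisfies
\[
\|\cS-\cS_o\|_1\ge c\,\ell^{-3/2}\|\cS_o\|_1 .
\]
\item[(b)] Let $\cS_o$ be any fluctuating convoy of size $M\ge n^{1/2+\ep}$. With high probability, $(t\cL_2,\cS_o)$ is not a minimizer for any $t,\eta>0$.
\end{itemize}
\end{theorem}

The backgrounds are fixed before the convoy. In particular, the diagonals may be occupied independently with a fixed probability $\rho$, which gives traffic of density $\rho$ and the largest speed $N=n$.

For these backgrounds $\eta_{\min}\le\|\cL_i\|_\infty\le C\ell^{3/2}n^{-(1+\gamma)/2}$. For a steady convoy with independent uniform signs $\pm1$, inequality \eqref{eq:freedman} below gives $\eta_{\max}\ge1/\|\cS_o\|\ge c/\sqrt{M\ell}$ with high probability. So $\eta_{\max}/\eta_{\min}$ exceeds a fixed power of $n$, and still no weight works.

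\subsection{Arbitrary incoherent backgrounds}
\begin{theorem}\label{thm:all}
Let $\cL_o$ be a fixed matrix satisfying \eqref{eq:inc}. Let $\cS_o$ be traffic of speed $N$ and density $\rho$, with $\ell/N\le\rho\le c$. With high probability, $(\cL_o,\cS_o)$ is the unique minimizer of \eqref{eq:rpca} for every $\eta$ with
\begin{equation}\label{eq:rangeA}
C\,\frac{\mu r}{\sqrt{nm}}\le\eta\le c\sqrt{\frac{N}{\rho\,\ell\,nm}} .
\end{equation}
Such weights exist once $N\ge C\rho(\mu r)^2\ell$.
\end{theorem}

No assumption is made on the phases of the targets. The upper endpoint has the $\sqrt N$ growth found in \cite{LPT}. Over this class of backgrounds, both endpoints are sharp up to constants and the factor $\sqrt\ell$.

\begin{proposition}\label{prop:sharp}
Let $N$ and $r$ divide both $n$ and $m$, and let $0<\rho\le1$. There are a background satisfying \eqref{eq:inc} with $\mu=1$, and traffic of speed $N$ and density $\rho$, such that with probability at least $1-e^{-\rho N/8}$ the true pair is a minimizer only if
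\[
r/\sqrt{nm}\le\eta\le2\sqrt{N/(\rho nm)}.
\]
On this event, recovery requires $N\ge\rho r^2/4$.
\end{proposition}

\subsection{Gaussian clutter}
We say that the targets have \emph{random phase and Doppler shift} if, for all real $\theta$ and $\omega$, the law of each $S_j$ is unchanged when row $a$ is multiplied by $e^{i(\theta+a\omega)}$ for every $a$. This idealizes strongly aliased Doppler shifts. It also includes the fluctuating convoys whose phases are uniform and independent of their amplitudes.

\begin{theorem}\label{thm:gauss}
Let the columns of $\cL_o$ be independent circular complex Gaussian vectors with a common covariance of rank $r$. Assume that an orthonormal basis $U$ of its range satisfies $\|U\|_{2,\infty}^2\le\mu r/n$. Let $\cS_o$ be traffic independent of $\cL_o$, with random phase and Doppler shift, and suppose that
\[
\ell/N\le\rho\le c,\qquad N\ge C(\mu r+\ell)\ell^2 .
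\]
With high probability, $(\cL_o,\cS_o)$ is the unique minimizer of \eqref{eq:rpca} throughout the nonempty range
\[
C\sqrt{\frac{(\mu r+\ell)\ell}{nm}}\le\eta\le c\sqrt{\frac{N}{\rho\,\ell\,nm}} .
\]
\end{theorem}

For $n=m=N$ this allows $\mu r$ of order $n/\log^2n$. Hence the same fluctuating traffic is separated from Gaussian clutter of nearly full rank, but not from $\cL_2$.

\section{Analysis of RPCA for dense traffic}
We prove the results here. Three technical lemmas are deferred to the appendices.

\subsection{Optimality conditions and the range of $\eta$}
Put $G=\sgn\cS_o$, $\Omega=\bigcup_j\Gamma_j$ and $T=\{UA^*+BV^*\}$. Let $\cP_\Omega$ and $\cP_T$ be the corresponding orthogonal projections.

By the subgradient conditions, $(\cL_o,\cS_o)$ is a minimizer if and only if some matrix $Y$ satisfies
\begin{equation}\label{eq:kkt}
\cP_TY=UV^*,\quad\|\cP_{T^\perp}Y\|\le1,\quad Y=\eta G\ \text{on }\operatorname{supp}\cS_o,\quad\|Y\|_\infty\le\eta .
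\end{equation}
Given such a $Y$, passing to $(\cL_o+H,\cS_o-H)$ raises the objective by at least
\[
(1-\|\cP_{T^\perp}Y\|)\,\|\cP_{T^\perp}H\|_*+(\eta-\|\cP_{\Omega^c}Y\|_\infty)\,\|\cP_{\Omega^c}H\|_1 .
\]
We call $Y$ \emph{strict} if both coefficients are positive. A strict $Y$ and the bound $\|\cP_\Omega\cP_T\|<1$ together give uniqueness, as in \cite{CLMW,CSPW}.

Pairing $Y$ with $\cL_o$ and $\cS_o$ gives \eqref{eq:window}. Pairing it with $UV^*$ and $G$ gives
\begin{equation}\label{eq:nec}
\sqrt{r/(nm)}\le\eta\le\|G\|_*/\|G\|_1\le\sqrt{\operatorname{rank}(G)/\|G\|_1}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\cL_o$ be block diagonal with $r$ equal blocks of ones. Then $\mu=1$ and $\eta_{\min}=r/\sqrt{nm}$.

In an $N\times N$ matrix, fill each diagonal $|d|\le N/2$ with ones, independently with probability $\rho$. Expand each entry to a constant block of size $(n/N)\times(m/N)$. The result is traffic of speed $N$ and density $\rho$, and its rank is at most $N$. By Chernoff's bound, at least $\rho N/2$ diagonals are filled with the stated probability. Then $\|G\|_1\ge\rho nm/4$, and \eqref{eq:nec} applies.
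\end{proof}

\subsection{Toeplitz structure and the failure of RPCA}
The following lemma is proved in Appendix~\ref{app:toep}. We need both the bound on $\|R\|_1$ and the fact that a single subspace serves all Toeplitz matrices.

\begin{lemma}\label{lem:toep}
For each $0<\ep\le1$ there is $\gamma_0>0$ such that, for all large $n$, some subspace $\cU\subset\mathbb C^n$ of dimension at most $n^{1-\gamma_0}$ has the following property. For every Toeplitz matrix $G'=(g_{b-a})$ there is a matrix $R$ with
\[
\|R\|_1\le n^{1+\ep}\|g\|_2,\qquad x^*(G'-R)y=0\quad\text{for all }x,y\perp\cU .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convoy}]
Apply Lemma~\ref{lem:toep} with $\ep/3$. We may assume $\gamma_0\le\ep$. Put $r_0=\lfloor n^{1-\gamma_0}\rfloor$ and $\gamma=\gamma_0/2$.

\emph{Step 1: an incoherent subspace.} Let $f_0,\dots,f_{r_0-1}$ be the first vectors of the orthonormal Fourier basis. Let $U_0$ be a real orthonormal basis of the span of $\cU$, the $f_k$, and their complex conjugates. It has at most $4r_0$ columns. Write $u_a^*$ for its rows.

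We delete the rows of large leverage; compare the reweighting in \cite{Cohen}. Put $\tau=n^{-20}$ and $\delta=40r_0\log(2/\tau)/n$. For a set $\mathcal I$ of rows let
\[
\Sigma_{\mathcal I}=\tau I+\sum_{a\in\mathcal I}u_au_a^* .
\]
Start with all rows, and delete $a$ from $\mathcal I$ whenever $u_a^*\Sigma_{\mathcal I}^{-1}u_a>\delta$. Each deletion multiplies $\det\Sigma_{\mathcal I}$ by less than $1-\delta$. The eigenvalues stay in $[\tau,2]$, so at most $4r_0\log(2/\tau)/\delta=n/10$ rows are deleted.

Let $E$ be the coordinate projection onto the surviving rows. Let $U$ consist of the left singular vectors of $EU_0$ with singular value $\sigma\ge\sqrt\tau$, and let $r$ be their number. For these values $\sigma^2/(\tau+\sigma^2)\ge1/2$. The stopping rule therefore gives
\begin{equation}\label{eq:U}
EU=U,\qquad\|U\|_{2,\infty}^2\le2\delta,\qquad\|(I-UU^*)EU_0\|\le n^{-10}.
\end{equation}
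Moreover $0.9r_0\le\sum_k\|Ef_k\|^2\le\|EU_0\|_F^2\le r+4r_0\tau$. Hence $r_0/2\le r\le4r_0\le n^{1-\gamma}$, and $\delta\le C\ell r/n$.

\emph{Step 2: the backgrounds.} Both have the form $L=UQU^*$ with $Q$ unitary. In case (a), put $\Theta=0$ and let $Q=O$ be uniform in $SO(r)$.

In case (b), Kahane's theorem \cite{Kahane} provides unimodular numbers $\alpha_k$ such that $\frac12\sqrt{r_0}\le|\sum_{k<r_0}\alpha_kz^k|\le2\sqrt{r_0}$ on $|z|=1$. Put $\Theta=\sum_k\alpha_kf_kf_k^*$. This is a circulant matrix of norm $1$, and its entries have moduli between $\sqrt{r_0}/(2n)$ and $2\sqrt{r_0}/n$. With $A=\frac12U^*\Theta U$ and $O$ uniform in the unitary group, take the M\"obius transform
\[
Q=(I-AA^*)^{-1/2}(O+A)(I+A^*O)^{-1}(I-A^*A)^{1/2}.
\]
It is unitary, because
\[
(O+A)^*(I-AA^*)^{-1}(O+A)=(I+A^*O)^*(I-A^*A)^{-1}(I+A^*O).
\]
Averaging over $O\mapsto e^{i\theta}O$ shows that $\E Q=A$.

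In both cases $\E Q=\frac12U^*\Theta U$, and $Q$ is a $C$-Lipschitz function of $O$ in the Frobenius norm. On these groups, a $1$-Lipschitz real function exceeds its mean by $x$ with probability at most $e^{-(r-2)x^2/24}$ \cite[Theorem 5.17]{Meckes}. So for a fixed matrix $B$, with high probability,
\[
|\langle L-\E L,B\rangle|\le C\sqrt{\ell/r}\,\|U^*BU\|_F .
\]
We use this for the matrices $B=e_ae_b^*$, where the last norm is at most $2\delta$. We also use it for the indicator matrices of the diagonals, where it is at most $\sqrt r$.

By \eqref{eq:U}, $\|\E L-\frac12E\Theta E\|\le n^{-10}$. We can thus fix a realization with
\begin{equation}\label{eq:L}
\|L\|_\infty\le C\ell^{3/2}\frac{\sqrt r}{n},\qquad\Big|\sum_a\big(L-\tfrac12E\Theta E\big)_{a,a+d}\Big|\le C\sqrt\ell\quad\text{for all }d .
\end{equation}
This defines $\cL_1$ and $\cL_2$. Since $L=UV^*$ with $V=UQ^*$, the incoherence claims follow.

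\emph{Step 3: a constraint on every certificate.} Suppose $Y$ satisfies \eqref{eq:kkt}. Let $G'$ be any Toeplitz matrix that has modulus $1$ on the $M$ occupied diagonals and vanishes elsewhere. Lemma~\ref{lem:toep} gives $R$ with $\|R\|_1\le n^{1+\ep/3}\sqrt M$. Put $X=E(G'-R)E$.

With $\Pi=U_0U_0^*$ we have $G'-R=\Pi(G'-R)+(I-\Pi)(G'-R)\Pi$. Hence \eqref{eq:U} gives
\[
\|\cP_{T^\perp}X\|_*\le2n^{-10}\|G'-R\|_1\le1 .
\]
By \eqref{eq:L} and $M\ge n^\ep$,
\begin{equation}\label{eq:LX}
\big|\langle L,X\rangle-\tfrac12\langle\Theta,EG'E\rangle\big|\le CM\sqrt\ell+\|L\|_\infty\|R\|_1=o(M\sqrt r).
\end{equation}
The first two conditions in \eqref{eq:kkt} give $|\langle Y-L,X\rangle|\le1$. The last two give $|\langle Y,X\rangle-\eta\langle G,EG'E\rangle|\le\eta\|R\|_1$. Together,
\begin{equation}\label{eq:lock}
\big|\eta\langle G,EG'E\rangle-\tfrac12\langle\Theta,EG'E\rangle\big|\le o(M\sqrt r)+\eta\,n^{1+\ep/3}\sqrt M .
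\end{equation}
Each occupied diagonal keeps at least $n/2-n/5\ge n/4$ entries in $EG'E$.

\emph{Step 4: steady convoys.} Take $G'=G$. The left side of \eqref{eq:lock} is at least $\eta Mn/4$. By \eqref{eq:nec} we have $\sqrt r\le\eta n$, so the right side is $o(\eta Mn)$. Thus no $Y$ exists.

Now suppose $\cS_o=G$, and let $(tL+H,G-H)$ be a minimizer. Since $L$ is a subgradient of the nuclear norm at $tL$, this pair improves on $(tL,G)$ by at most $(\|L\|_\infty+\eta)\|H\|_1$.

If $\eta\ge\sqrt r/(2n)$, compare with the pair $(tL+X,G-X)$. We have $\|G-X\|_1\le\|G\|_1-Mn/4+\|R\|_1$. As $t\to\infty$,
\[
\|tL+X\|_*-\|tL\|_*\to\operatorname{Re}\langle L,X\rangle+\|\cP_{T^\perp}X\|_*,
\]
which is $o(M\sqrt r)$ by \eqref{eq:LX}. For large $t$ this pair therefore improves the objective by at least $\eta Mn/5$. Since $\|L\|_\infty\le C\ell^{3/2}\eta$, we get $\|H\|_1\ge c\,\ell^{-3/2}Mn$.

If $\eta<\sqrt r/(2n)$, the pair $(0,\cD)$ improves the objective by at least $tr/2$. Then $\|H\|_1\ge tr/4$, which exceeds $Mn$ for large $t$. This proves (a).

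\emph{Step 5: fluctuating convoys.} Take $G'=\sgn\Theta$ on the occupied diagonals. Since $\gamma_0\le\ep$,
\[
\langle\Theta,EG'E\rangle\ge cM\sqrt r\ge c\,n^{1+\ep/2}.
\]
By Hoeffding's inequality, $|\langle G,EG'E\rangle|\le C\sqrt{Mn\ell}$ with high probability. This event involves neither $\eta$ nor $t$. By \eqref{eq:nec}, $\eta\le\sqrt{2/M}$. Both terms of \eqref{eq:lock} that contain $\eta$ are then $O(n^{1+\ep/3})$, a contradiction.
\end{proof}

\subsection{Spectral properties of the traffic}
We now turn to recovery. The clean set $\Omega^c$ is an intersection of independent sets, so it does not come in the independent batches used in \cite{CLMW}. We center it instead. Put
\[
\xi_{ab}=\frac{\mathbf 1\{(a,b)\notin\Omega\}}{\mathbb P\{(a,b)\notin\Omega\}}-1,\qquad\Phi=G-(1+\xi)\circ\E G,\qquad\lambda=\sqrt{\rho\,\ell\,nm/N}.
\]
Both matrices have mean zero. On $\Omega$ we have $\xi=-1$ and $\Phi=G$. For $\rho\le1/2$, off $\Omega$ we have $0\le\xi\le2\rho$ and $|\Phi|\le2\rho$.

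Let $P_b$ project $\mathbb C^n$ onto the coordinates where column $b$ meets $\Omega$. Let $P^a$ project $\mathbb C^m$ onto the coordinates where row $a$ meets $\Omega$. Define $P_{j,b}$ and $P^a_j$ in the same way from $\Gamma_j$. Every element of $T$ is an orthogonal sum $UA^*+BV^*$ with $U^*B=0$. Estimating the first term by columns and the second by rows gives
\begin{equation}\label{eq:angle}
\|\cP_\Omega\cP_T\|^2\le\max_b\|P_bU\|^2+\max_a\|P^aV\|^2 .
\end{equation}
The next lemma is proved in Appendix~\ref{app:traffic}.

\begin{lemma}\label{lem:traffic}
Let $\ell/N\le\rho\le1/2$. Let $V$ be fixed, with $r$ orthonormal columns and $\|V\|_{2,\infty}^2\le\mu r/m$. With high probability, $\|\xi\|+\|\Phi\|\le C\lambda$ and
\[
\sqrt{\frac{\mu r}{m}}\,\|\Phi V\|_{2,\infty}\le C\mu r\sqrt{\frac{\rho\ell}{N}},\qquad\max_a\Big\|\sum_jV^*P^a_jV\Big\|\le\kappa:=C\Big(\rho+\frac{\mu r\ell}{N}\Big).
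\]
Also, the tracks have at most $C\rho m$ entries in each row, counted with multiplicity. The same statements hold with rows and columns exchanged.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $\delta_1=\mu r/n$, $\delta_2=\mu r/m$ and $\delta=\sqrt{\delta_1\delta_2}$. We may assume that \eqref{eq:rangeA} is nonempty. By the choice of constants, $\delta\lambda=\mu r\sqrt{\rho\ell/N}$ is then as small as we wish. So is $\kappa$, because $\mu r\ell/N\le\delta\lambda$. In particular, \eqref{eq:angle} gives $\|\cP_\Omega\cP_T\|<1$.

We use the classical bound for entrywise products,
\begin{equation}\label{eq:schur}
\|\xi\circ(AB^*)\|\le\|\xi\|\,\|A\|_{2,\infty}\|B\|_{2,\infty}.
\end{equation}
It follows by expanding over the columns of $A$ and $B$ and applying Cauchy--Schwarz. It plays a similar role for matrix completion in \cite{BJ}. Define
\[
\tn Z=\sqrt{\delta_2}\,\|ZV\|_{2,\infty}+\sqrt{\delta_1}\,\|Z^*U\|_{2,\infty}+\delta\|Z\| .
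\]
Since $\cP_TZ=U(Z^*U)^*+(ZV)V^*-U(U^*ZV)V^*$, we have
\begin{equation}\label{eq:three}
\|\cP_TZ\|_\infty\le\tn Z,\qquad\|\xi\circ\cP_TZ\|\le\|\xi\|\,\tn Z .
\end{equation}

Row $a$ of $(\xi\circ\cP_TZ)V$ equals $e_a^*(\cP_TZ)\diag(\xi_{a\cdot})V$. Here $\|\diag(\xi_{a\cdot})V\|\le\sqrt\kappa+2\rho$. The identity $\cP_TZ=ZVV^*+UU^*Z(I-VV^*)$ gives $\sqrt{\delta_2}\,\|e_a^*\cP_TZ\|\le\tn Z$. Columns are treated in the same way. Therefore
\[
\tn{\xi\circ\cP_TZ}\le\big(2\sqrt\kappa+4\rho+\delta\|\xi\|\big)\tn Z\le\tfrac12\tn Z\qquad\text{for all }Z .
\]

Let $Z_0=UV^*-\eta\Phi$ and $Z_{k+1}=-\xi\circ\cP_TZ_k$, and put $X=\sum_{k\ge0}\cP_TZ_k$. By Lemma~\ref{lem:traffic}, $\tn{Z_0}\le3\delta+C\eta\delta\lambda\le\eta/8$. Thus \eqref{eq:three} gives $\|X\|_\infty\le\eta/4$ and $\|\xi\circ X\|\le C\eta\lambda$. The series telescopes to $\cP_T((1+\xi)\circ X)=\cP_TZ_0$. Put
\[
Y=\eta\Phi+(1+\xi)\circ X .
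\]
Then $\cP_TY=UV^*$, and $Y=\eta G$ on $\Omega$. Off $\Omega$ we have $|Y|\le2\rho\eta+(1+2\rho)\eta/4<\eta$. Finally, $\|\cP_{T^\perp}Y\|\le\eta\|\Phi\|+\|\xi\circ X\|\le C\eta\lambda<1$. So $Y$ is strict.
\end{proof}

\subsection{Separation in Gaussian clutter}
Let $Z$ be an $m\times r$ matrix of independent standard complex Gaussians, with rows $z_b^*$. Then $V=Z(Z^*Z)^{-1/2}$ is uniformly distributed and independent of $Z^*Z$.

In Theorem~\ref{thm:gauss}, the law of $\cL_o$ is invariant under right multiplication by unitary matrices. Its polar factor therefore has the law of $UV^*$, and \eqref{eq:kkt} depends on $\cL_o$ only through this factor. We keep $\delta_1=\mu r/n$. The next lemma is proved in Appendix~\ref{app:golf}.

\begin{lemma}\label{lem:golf}
There is an absolute constant $\kappa_0>0$ with the following property. Let $m\ge C(r+\ell)\ell^2$. Let $\Omega$ be fixed, with at most $\kappa_0m$ entries per row and with $\|P_bU\|^2\le\kappa_0$ for all $b$. Let $W$ have columns $\phi e_b+m^{-1/2}A_bz_b$, where $\phi$ and the $A_b$ are fixed matrices with $U^*\phi=0$ and $U^*A_b=0$. Put
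\[
\alpha=\|\phi\|+\max_b\|A_b\|,\qquad\beta=\sqrt{r+\ell}\,\|\phi\|_\infty+\max_b\|A_b\|_{2,\infty}+\sqrt{\delta_1}\,\alpha .
\]
With high probability, $\|\cP_\Omega\cP_T\|\le1/2$, and some $\widetilde W\in T^\perp$ agrees with $W$ on $\Omega$ and satisfies
\[
\|\widetilde W\|\le C\alpha,\qquad\|\widetilde W-\phi\|_\infty\le C\beta\sqrt{\ell/m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $\E G=0$, so $\Phi=G$. We apply Lemma~\ref{lem:traffic} to the fixed matrix $U$. By the hypotheses, $\kappa$ is as small as we wish.

\emph{Step 1: removing the column space.} Without changing the law of the traffic, multiply row $a$ of each $S_j$ by $e^{i(\theta_j+a\omega_j)}$, with new independent uniform angles. Condition on everything except these angles. This fixes the tracks and $\xi$.

Let $\Delta_j$ be the martingale differences of $G$ as the pairs $(\theta_j,\omega_j)$ are revealed. A common rotation of the $\theta_j$ shows that $G$ has conditional mean zero, so $G=\sum_j\Delta_j$. Each $\Delta_j$ is supported on $\Gamma_j$ and has entries bounded by $2$. Given the past, its row $a$ is a centered function of $\theta_j+a\omega_j$. These angles are pairwise independent, so distinct rows are uncorrelated. For $y$ in the range of $U$,
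\begin{equation}\label{eq:bessel}
\sum_j|y^*\Delta_je_b|^2\le\frac{4n}{N}\sum_j\|P_{j,b}y\|^2\le\frac{4n}{N}\|y\|^2 .
\end{equation}

Put $\Pi_b=U\big(U^*\diag(1+\xi_{\cdot b})U\big)^{-1}U^*$. The inverse has norm at most $(1-\kappa)^{-1}\le2$. Let $\cA(H)$ be the matrix with columns $\Pi_bHe_b$, and define
\[
\phi=G-(1+\xi)\circ\cA(G).
\]
Then $U^*\phi=0$, and $\phi=G$ on $\Omega$. Azuma's inequality and \eqref{eq:bessel}, with $y=\Pi_be_a$, give $\|\cA(G)\|_\infty\le C\sqrt{\mu r\ell/N}$ with high probability. Thus $|\phi|\le1/8$ off $\Omega$.

To bound $\|\phi\|$, consider the martingale differences $X_j=\xi\circ\cA(\Delta_j)$. By \eqref{eq:schur}, $\|X_j\|\le4\|\xi\|\mu r/N$. For a unit vector $x$, \eqref{eq:bessel} with $y=\Pi_b(\xi_{\cdot b}\circ x)$ gives
\[
\sum_j\|x^*X_j\|^2\le\frac{16n}{N}\|U^*\diag(x)\,\xi\|_F^2\le\frac{16\mu r}{N}\|\xi\|^2 .
\]
Let $\E_{j-1}$ denote expectation given the past. Since the rows of $\Delta_j$ are uncorrelated, for a unit vector $v$ we have
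\[
\sum_j\E_{j-1}\|X_jv\|^2\le\frac{16\delta_1m}{N}\sum_j\sum_{(a,b)\in\Gamma_j}|v_b|^2\le C\delta_1\lambda^2\le\frac{C\mu r}{N}\lambda^2 .
\]
By \eqref{eq:freedman}, $\|\xi\circ\cA(G)\|\le C\lambda$ with high probability. As $\phi=(I-UU^*)(G-\xi\circ\cA(G))$, we get $\|\phi\|\le C\lambda$.

\emph{Step 2: removing the row space.} Fix the traffic, and apply Lemma~\ref{lem:golf} with this $\phi$ and $A_b=0$. The quantity
\[
\beta\sqrt{\ell/m}\le\sqrt{(r+\ell)\ell/m}+C\sqrt{\rho\mu r\ell^2/N}
\]
is small. We obtain $W_1\in T^\perp$ with $W_1=G$ on $\Omega$, $|W_1|\le1/4$ off $\Omega$, and $\|W_1\|\le C\lambda$.

\emph{Step 3: the polar factor.} Put $Q_b=I-P_b$ and $\Sigma_b=U^*Q_bU$. Apply Lemma~\ref{lem:golf} with $\phi=0$ and
\[
A_b=U-Q_bU\Sigma_b^{-1}=P_bU+Q_bU(I-\Sigma_b^{-1}).
\]
Now $\alpha\le3\sqrt\kappa$, $\beta\le2\sqrt{\delta_1}$, and $W=UZ^*/\sqrt m$ on $\Omega$. Let $\eta_0=\sqrt{(\mu r+\ell)\ell/(nm)}$ and define
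\[
\mathcal N(X)=\min\big\{\|W'\|/\sqrt\kappa+\|W'\|_\infty/\eta_0:\ W'\in T^\perp,\ \cP_\Omega W'=\cP_\Omega X\big\}.
\]
The lemma says that $\mathcal N(UZ^*/\sqrt m)\le C$ outside an event $\mathcal B$ of probability at most $(n+m)^{-p'}$, with $p'$ as large as we wish.

It remains to replace $Z/\sqrt m$ by $V$. The function $\mathcal N$ depends on $Z$ only through $V$. When $\|\cP_\Omega\cP_T\|\le1/2$ it is a seminorm, and the choice $W'=\cP_{T^\perp}(\cP_\Omega\cP_{T^\perp}\cP_\Omega)^{-1}\cP_\Omega X$ shows that $\mathcal N(X)\le C(n+m)\|X\|_F$.

By unitary invariance, $\E[Z\mid V]=hV$ for a scalar $h$, and $h\ge\sqrt m/2$ by \eqref{eq:gauss}. The inequalities of Jensen and Cauchy--Schwarz give
\[
\tfrac12\,\mathcal N(UV^*)\le\E\big[\mathcal N(UZ^*/\sqrt m)\mid V\big]\le C+C(n+m)\sqrt{r\,\mathbb P(\mathcal B\mid V)} .
\]
By Markov's inequality, the right side is bounded by a constant with high probability. So some $W_2\in T^\perp$ equals $UV^*$ on $\Omega$ and has $\|W_2\|\le C\sqrt\kappa$ and $\|W_2\|_\infty\le C\eta_0$.

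Each row of $UV^*$ is uniform on a sphere of radius at most $\sqrt{\delta_1}$. Hence $\|UV^*\|_\infty\le C\eta_0$ with high probability. It follows that $Y=UV^*-W_2+\eta W_1$ satisfies \eqref{eq:kkt} and is strict whenever $C\eta_0\le\eta\le c/\lambda$. This range is nonempty because $\eta_0\lambda=\sqrt{\rho(\mu r+\ell)\ell^2/N}$ is small.
\end{proof}

\section{Conclusions}
RPCA can separate traffic that fills a constant fraction of a SAR data matrix, but the admissible rank differs from that for independent outliers. Take $n=m=N$, a fixed small density and polylogarithmic $\mu$. Every fixed incoherent background is recovered up to rank $n^{1/2}$, and Gaussian clutter is recovered up to rank $n$ when the targets have random phase and Doppler shift. Both bounds hold up to logarithms. Yet some backgrounds of rank at most $n^{1-\gamma}$ that satisfy both \eqref{eq:inc} and \eqref{eq:joint} cannot be separated from a large convoy.

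We have not determined the worst-case exponent under both incoherence conditions. It lies in $[1/2,1-\gamma]$, and our $\gamma$ is very small. The backgrounds of Theorem~\ref{thm:convoy} are constructed, and we do not claim that they occur in measured data. Our recovery results assume noiseless data and compactly supported pulses. They concern distributed clutter, since a few isolated reflectors in a long window have large $\mu$. Whether a spread of target velocities restores nearly full rank for every incoherent background is left open.

\appendix
\section{Decomposition of Toeplitz matrices}\label{app:toep}
We prove Lemma~\ref{lem:toep}. The passage from the Fourier matrix to circulants is that of \cite{DL}. Interpolation on a window of typical values follows \cite{AW}. The large eigenspaces of the Fourier factors are also exploited in \cite{Sinai}.

Put $\theta=\ep/20$, and choose $k$ with $e^{-2\theta^2k/9}\le1/4$. By Bertrand's postulate, there are primes with $64^{1/\theta}\le p_1<\dots<p_k\le p_1^2$. Write $p_1\cdots p_k=2q-1$, and let $l$ be least with $q^l\ge n$.

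The group $\mathbb Z_{2q-1}^l$ is a product of $K=kl$ cyclic groups whose orders are among the $p_j$. Its order $\tilde n$ satisfies
\begin{equation}\label{eq:sizes}
64^K\le\tilde n^\theta,\qquad p_k^K\le\tilde n^2,\qquad\tilde n\le2^lqn\le\tilde n^\theta qn .
\end{equation}

\subsection{Embedding in a circulant}
Map $a\in\{0,\dots,n-1\}$ to its vector of base $q$ digits. This defines a coordinate embedding $J:\mathbb C^n\to\mathbb C^{\tilde n}$. Represent a group element $z$ by digits $|z_j|\le q-1$, and set $\tilde g(z)=g_{\sum_jz_jq^j}$, where $g_d=0$ for $|d|\ge n$.

The group circulant $\widetilde G=(\tilde g(y-x))_{x,y}$ satisfies $J^*\widetilde GJ=G'$. An integer has at most $2^l$ such digit expansions, so $\|\tilde g\|_2\le2^{l/2}\|g\|_2$.

Let $F$ be the tensor product of the unitary Fourier matrices of the $K$ cyclic factors. Then $\widetilde G=F^*\Lambda F$, where $\Lambda$ is diagonal and $\|\Lambda\|_F=\sqrt{\tilde n}\,\|\tilde g\|_2$.

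\subsection{A sparse substitute for the Fourier matrix}
The fourth power of a unitary Fourier matrix is the identity. Hence $F=\exp(i\pi A/2)$ with $A=A_1+\dots+A_K$, where $A_j$ is Hermitian, acts only on factor $j$, and has spectrum in $\{0,1,2,3\}$.

A uniformly chosen eigenvalue of $A$ is a sum of $K$ independent variables with values in this set. By Hoeffding's inequality, all but a fraction $2e^{-2\theta^2K/9}\le2\cdot4^{-l}$ of the eigenvalues lie in a set of consecutive integers $\{x_0,\dots,x_0+D\}\subset[0,3K]$ with $D\le2\theta K$. By the binomial theorem, the polynomial
\[
\psi(x)=i^{x_0}\sum_{j=0}^D(i-1)^j\binom{x-x_0}{j}
\]
equals $i^x$ on this set. At every integer of $[0,3K]$ it is bounded by $\sum_{j\le D}2^{j/2}\binom{3K+j}{j}\le64^K$. So $F'=\psi(A)$ satisfies
\[
\|F'\|\le\tilde n^\theta,\qquad\operatorname{rank}(F-F')\le2\cdot4^{-l}\tilde n\le2q\,n^{1-1/\log_2q}.
\]

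The matrix $F'$ is a linear combination of products of at most $D$ of the $A_j$. Its $(x,y)$ entry therefore vanishes if $x$ and $y$ differ in more than $D$ factors. By \eqref{eq:sizes}, the matrix $\widetilde R=F'^*\Lambda F'$ has at most $2^Kp_k^{2D}\le\tilde n^{9\theta}$ nonzero entries per row. For large $n$ this gives
\[
\|\widetilde R\|_1\le\tilde n^{(1+9\theta)/2}\|F'\|^2\|\Lambda\|_F\le\tilde n^{1+7\theta}\|g\|_2\le n^{1+\ep}\|g\|_2 .
\]

Take $R=J^*\widetilde RJ$, and let $\cU$ be the range of $J^*(F-F')^*$. If $x,y\perp\cU$, then $FJx=F'Jx$ and $FJy=F'Jy$. Hence $x^*G'y=x^*Ry$. Any $\gamma_0<1/\log_2q$ works. \qed

\section{Estimates of the traffic matrices}\label{app:traffic}
We use the matrix Freedman inequality \cite[Corollary 1.3]{Tropp}. Let $\Delta_j$ be martingale differences with at most $n+m$ rows and columns. Suppose that $\|\Delta_j\|\le R$, and that $\sum_j\E_{j-1}\Delta_j\Delta_j^*$ and $\sum_j\E_{j-1}\Delta_j^*\Delta_j$ have norm at most $v$. Then, with high probability,
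\begin{equation}\label{eq:freedman}
\Big\|\sum_j\Delta_j\Big\|\le C\big(\sqrt{v\ell}+R\ell\big).
\end{equation}

To prove Lemma~\ref{lem:traffic}, let $\Psi$ be $\xi$ or $\Phi$. Each entry $\Psi_{ab}$ is a fixed function, bounded by $1$, of the numbers $(S_j)_{ab}$. Let $\Psi^{(j)}$ be the result of setting $S_j=0$ in these functions, and put
\[
H_j=\E[\Psi-\Psi^{(j)}\mid S_1,\dots,S_j].
\]
This matrix is supported on $\Gamma_j$ and has entries bounded by $2$. Since $\Psi^{(j)}$ does not depend on $S_j$, the martingale differences of $\Psi$ are $H_j-\E_{j-1}H_j$. This representation holds however the tracks cross.

By (T1),
\[
\|H_j\|\le\frac{2\sqrt{nm}}{N},\qquad\|H_j^*x\|^2\le\frac{4n}{N}\sum_{(a,b)\in\Gamma_j}|x_a|^2 .
\]
As $\Gamma_j$ is independent of the past, (T2) gives $\|\sum_j\E_{j-1}H_jH_j^*\|\le4\rho nm/N$. The same bound holds for $H_j^*H_j$, and centering only decreases these sums. Since $\ell/N\le\rho$, \eqref{eq:freedman} gives $\|\Psi\|\le C\lambda$.

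Fix a row $a$, and let $k_j$ be the number of entries of $\Gamma_j$ in it. Then
\[
k_j\le m/N,\qquad\sum_j\E k_j^2\le\rho m^2/N,\qquad\|e_a^*H_jV\|\le2k_j\sqrt{\mu r/m}.
\]
The bound on $\|\Phi V\|_{2,\infty}$ follows from \eqref{eq:freedman} and a union bound over $a$.

Finally, the matrices $V^*P_j^aV$ are independent and positive semidefinite, with norm at most $\mu r/N$. Their means sum to at most $\rho I$. Applying \eqref{eq:freedman} with $v=\rho\mu r/N$ gives the bound $\kappa$. Taking for $V$ the constant unit vector, with $\mu r=1$, gives the row counts. \qed

\section{Corrections built from independent range cells}\label{app:golf}
We prove Lemma~\ref{lem:golf} by the golfing scheme of Gross \cite{Gross}. The fresh randomness at each step comes from the clutter.

Let $B_b$ and $B_b'$ be fixed matrices of norm at most $1$, with $r$ columns and at most $n$ rows. For any fixed set of $q\ge C(r+\ell)\ell$ indices $b$, with high probability,
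\begin{equation}\label{eq:gauss}
\Big\|\frac1q\sum_bB_b(z_bz_b^*-I)B_b'^*\Big\|\le\frac1{12}.
\end{equation}
Indeed, with high probability $\|z_b\|^2\le R=C(r+\ell)$ for all $b$. Truncating at this level changes $\E z_bz_b^*$ by a negligible multiple of $I$. Then \eqref{eq:freedman} applies with $v=qR$.

In particular, $m/2\le Z^*Z\le2m$. Applying \eqref{eq:gauss} to $\lceil\kappa_0m\rceil$ indices that include the support of row $a$ gives $\|P^aV\|^2\le8\kappa_0$. For small $\kappa_0$, \eqref{eq:angle} yields $\|\cP_\Omega\cP_T\|\le1/2$.

\subsection{The batches}
Let $J=\lceil C\ell\rceil$, and choose probabilities $\pi_k\ge(2^{-k}+1/J)/2$ for $1\le k\le J$, with sum $1$. Assign each column independently to one of two halves, and within that half to batch $k$ with probability $\pi_k$.

By Chernoff's bound, we can fix an assignment with two properties. Batch $k$ of each half has $q\ge m\pi_k/4$ columns. In every row, $\Omega$ occupies at most a fraction $4\kappa_0$ of each batch. Since $q\ge m/(8J)$, estimate \eqref{eq:gauss} applies to every batch.

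\subsection{One step}
With $Q_b=I-P_b$, put
\[
K_b=Q_b+Q_bU(U^*Q_bU)^{-1}U^*P_b,\qquad\nu(B)=\|B\|_{2,\infty}+\sqrt{\delta_1}\,\|B\| .
\]
We have $P_bK_b=0$, and $U^*B=0$ implies $U^*K_bB=0$. The second term of $K_b$ has norm at most $2\sqrt{\kappa_0}$ and row norms at most $2\sqrt{\kappa_0\delta_1}$. Hence $\|K_bB\|\le2\|B\|$ and $\|K_bB\|_{2,\infty}\le\nu(B)$.

The average of $P_b$ over a batch is diagonal, with entries at most $4\kappa_0$. So the map $B\mapsto B-q^{-1}\sum_bK_bB$ multiplies both $\|\cdot\|$ and $\nu$ by at most $4\kappa_0+4\sqrt{\kappa_0}\le1/4$.

Let $B\in\mathbb C^{n\times r}$ satisfy $U^*B=0$ and be independent of the $z_b$ in batch $k$. Let $F$ have columns $(\sqrt m/q)K_bBz_b$ in that batch, and zero columns elsewhere. Then $F$ vanishes on $\Omega$ and $U^*F=0$. Put
\[
B'=B-FZ/\sqrt m=B-\frac1q\sum_bK_bBz_bz_b^* .
\]
We apply \eqref{eq:gauss} to this sum, to each of its rows, and to $FF^*$. For the entries of $F$ we use Gaussian tails. Since $m/q\le8\cdot2^k$, with high probability
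\begin{equation}\label{eq:step}
\|B'\|\le\tfrac12\|B\|,\quad\nu(B')\le\tfrac12\nu(B),\quad\|F\|\le C2^{k/2}\|B\|,\quad\|F\|_\infty\le C2^k\nu(B)\sqrt{\ell/m}.
\end{equation}

\subsection{Summing the corrections}
By \eqref{eq:gauss} and Gaussian tails, $\|W\|\le C\alpha$ and $\|W-\phi\|_\infty\le C\beta\sqrt{\ell/m}$.

Let $W_{\rm half}$ keep the columns of $W$ in one half, and put $B_0=-W_{\rm half}Z/\sqrt m$. Then $U^*B_0=0$ and $\|B_0\|\le C\alpha$. Each row of $B_0$ has two parts. The part from $\phi$ is a Gaussian vector of norm at most $C\sqrt{r+\ell}\,\|\phi\|_\infty$. The part from the $A_b$ has norm at most $2\max_b\|A_b\|_{2,\infty}$, by \eqref{eq:gauss}. Hence $\nu(B_0)\le C\beta$.

Starting from $B_0$, perform the step above on batches $1,\dots,J$ of the \emph{other} half. Each residual is independent of the batch used next. Then repeat with the two halves exchanged.

Let $W'$ be $W$ plus all the corrections $F$. They occupy disjoint columns, so \eqref{eq:step} gives
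\[
\|W'\|\le C\alpha,\qquad\|W'-\phi\|_\infty\le C\beta\sqrt{\ell/m}.
\]
Also $W'=W$ on $\Omega$ and $U^*W'=0$. The matrix $-W'Z/\sqrt m$ is the sum of the two final residuals. Thus
\[
\|\cP_TW'\|_F=\|W'V\|_F\le C\sqrt n\,2^{-J}\min(\alpha,\beta)\le\min(\alpha,\beta)/\sqrt m .
\]
Finally, put $\widetilde W=W'-\cP_{\Omega^c}(\cP_T\cP_{\Omega^c}\cP_T)^{-1}\cP_TW'$. The inverse, taken on $T$, has norm at most $4/3$. So $\widetilde W$ has all the required properties. \qed

\end{document}
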